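\documentclass[a4paper,fleqn,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\im}{im}
\numberwithin{equation}{section}
\renewcommand{\arraystretch}{1.2}

\title{A Short Proof of Higher-Order Moment Matching for
Quadratic-bilinear Systems, with Corrected Derivative Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asif, Ahmad, Benner, Feng and Stykel gave projection spaces for matching
higher-order moments of the first three regular transfer functions of a
single-input single-output quadratic-bilinear system. We give a short,
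self-contained proof of their theorem in corrected form, assuming that the full
and reduced pencils are invertible at each interpolation point, its double and
its triple. The proof applies the Petrov-Galerkin condition to truncated Taylor
series and uses no formula for the derivatives of a transfer function. A
correction is unavoidable: a system with three states contradicts the statement
printed in the 2019 preprint. We obtain all the printed conclusions after
raising the derivative orders that define the spaces. For the printed orders,
we obtain exactly those conclusions that hold for all systems and all
admissible spaces containing the prescribed vectors.
\end{abstract}

\section{Introduction}

This paper concerns the reduction of single-input single-output descriptor
systems with quadratic and bilinear terms,
\begin{equation}\label{fom}
\begin{aligned}
E\dot x(t)&=Ax(t)+Nx(t)u(t)+H\bigl(x(t)\otimes x(t)\bigr)+Bu(t),\\
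y(t)&=Cx(t),\qquad x(0)=0,
\end{aligned}
\end{equation}
with $E,A,N\in\mathbb R^{n\times n}$, $H\in\mathbb R^{n\times n^2}$ and
$B,C^T\in\mathbb R^n$. The matrix $E$ may be singular. Given
$V,W\in\mathbb R^{n\times r}$, one substitutes $V\hat x$ for $x$ and multiplies
the state equation by $W^T$. The outcome is a system of the same type, of order
$r$, with matrices
\begin{equation}\label{rom}
\begin{aligned}
\hat E&=W^TEV,&\quad \hat A&=W^TAV,&\quad \hat N&=W^TNV,\\
\hat H&=W^TH(V\otimes V),&\quad \hat B&=W^TB,&\quad \hat C&=CV.
\end{aligned}
\end{equation}
In moment matching, $V$ and $W$ are chosen so that the multivariate transfer
functions of the two systems share prescribed derivatives at prescribed points.

For linear systems this is achieved by rational Krylov spaces \citep{Gri97}.
The first two symmetric transfer functions of \eqref{fom} were treated by
\citet{Gu11} with one-sided projection, by \citet{BB15} with two-sided
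projection, and by \citet{YJ18} with higher derivatives. \citet{ABJ16} derived
the regular form of the transfer functions, which has fewer terms. Building on
it, \citet[Theorem~4.3]{AABFS19} stated a higher-order matching theorem for the
first three subsystems. That theorem is our subject, and all references to it
are to the preprint of November 2019. Its proof starts from the linear Krylov
identities. It then uses two lemmas with explicit derivative formulas, a
theorem and a lemma on the second subsystem, a remark on changes of variables,
and a separate calculation for each of the three terms of the third transfer
function.

Shorter arguments exist for neighbouring statements. For linear systems,
\citet{BG09} combine oblique projectors with a Taylor expansion about the
interpolation point. For bilinear systems, \citet[Theorem~4]{BGW21} deduce
Hermite interpolation from the linear result, using the product rule and
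inductions over the subsystem and the derivative order. There each factor
depends on a single frequency variable, whereas the quadratic term couples the
variables. Interpolation of structured quadratic-bilinear systems is developed
in \citet{BGW24}, for symmetric and generalized transfer functions, and in the
thesis of \citet{Wer21}, which also has formulas for subsystems of any level.
(The thesis was not available to us for a comparison of proofs.) Recently,
\citet[Theorem~2]{GLZ26} matched the values of the first two transfer functions
by observing that the coordinates of a full solution solve the reduced
equation.

In this paper, we show that the classical argument for \emph{values} already
proves the statement for \emph{derivatives}, once equality is replaced by
equality of truncated Taylor series. Computing with such series is standard in
algorithmic differentiation \citep[Chapter~13]{GW08}, and the expansion used by
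\citet{BG09} is the closest precedent for it here. Our contribution is to apply
it to a single recursion that contains all the subsystems. The whole proof
consists of one short induction (Lemma~\ref{lem}) and a count of degrees
(Theorem~\ref{thm}). It needs no projectors, no induction on the derivative
order and no earlier matching result, not even the linear one. Besides the
conditions on $V$ and $W$, it assumes only that both pencils are invertible at
the frequencies where they are evaluated.

The count of degrees also reveals that the derivative orders printed by
\citet{AABFS19} are too small. \emph{The printed statement is false}, so we
prove the theorem with the orders left as free parameters. Suitable values give
all five printed conclusions in their full ranges. The printed values give
every part of these conclusions that follows from the prescribed vectors lying
in the projection spaces.

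Section~\ref{sec:bg} fixes the notation and records the printed statement.
Sections~\ref{sec:trunc} and~\ref{sec:three} contain the proof.
Section~\ref{sec:ex}, which the proof does not use, gives the examples that
make the correction necessary.

\section{Background}\label{sec:bg}

We first write the regular transfer functions as one recursion and then state
the matching problem. Throughout, a hat marks a quantity formed from the
matrices \eqref{rom}, derivative orders are nonnegative integers, and $\im$
denotes the complex column span.

\subsection{Regular Transfer Functions}

Let $K(s)=sE-A$ and $X_j(s)=[K(s)^{-1}E]^jK(s)^{-1}$. The Neumann series gives
\begin{equation}\label{neumann}
X_0(\sigma+\tau)=\sum_{j\ge0}(-\tau)^jX_j(\sigma).
\end{equation}
The first three regular transfer functions are $H_k=Cg_k$, where
\begin{align*}
g_1(s_1)&=X_0(s_1)B,\\
g_2(s_1,s_2)&=X_0(s_2)\bigl[Ng_1(s_1)
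  +H\bigl(g_1(s_2-s_1)\otimes g_1(s_1)\bigr)\bigr],\\
g_3(s_1,s_2,s_3)&=X_0(s_3)\bigl[Ng_2(s_1,s_2)
  +H\bigl(g_1(s_3-s_2)\otimes g_2(s_1,s_2)\bigr)\\
 &\hspace{6em}+H\bigl(g_2(s_2-s_1,s_3-s_1)\otimes g_1(s_1)\bigr)\bigr].
\end{align*}
Put $s_0=0$ and $x_{ab}=g_{b-a}(s_{a+1}-s_a,\dots,s_b-s_a)$ for
$0\le a<b\le k$. Then $H_k=Cx_{0k}$, and the three definitions read
\begin{equation}\label{rec}
K(s_b-s_a)\,x_{ab}=f_{ab},\qquad
f_{ab}=\begin{cases}
B,& b=a+1,\\
Nx_{a,b-1}+\sum_{a<c<b}H(x_{cb}\otimes x_{ac}),& b>a+1.
\end{cases}
\end{equation}
We call $b-a$ the length of the pair $(a,b)$. The vector $f_{ab}$ involves only
shorter pairs.

\subsection{Higher-Order Matching Conditions}

Let $\sigma_1,\dots,\sigma_m\in\mathbb C$ be the interpolation points. We call
$V$ and $W$ \emph{admissible} if
\begin{equation}\label{inv}
K(j\sigma_i)\ \text{and}\ \hat K(j\sigma_i)=W^TK(j\sigma_i)V
\ \text{are invertible for}\ j=1,2,3\ \text{and all}\ i.
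\end{equation}
\citet{AABFS19} list only $j=1$, but they use these inverses for $j=2,3$ as
well. Write $\Delta_k=H_k-\hat H_k$ and $\partial_j=\partial/\partial s_j$.
Their conclusions are the following.

\begin{problem}\label{prob}
Given $P,Q,L$, put
\[
P_1^*=P+\max(Q,L),\qquad P_2^*=\max(Q,P+L),\qquad Q_2^*=P+Q.
\]
Find conditions on admissible $V$ and $W$ which ensure, for every
$\sigma=\sigma_i$, that
\begin{align}
\partial_1^p\Delta_1(\sigma)&=0, && p\le P_1^*,\tag{M1}\label{M1}\\
\partial_1^q\Delta_1(2\sigma)&=0, && q\le Q_2^*,\tag{M2}\label{M2}\\
\partial_1^\ell\Delta_1(3\sigma)&=0, && \ell\le L,\tag{M3}\label{M3}\\
\partial_1^p\partial_2^q\Delta_2(\sigma,2\sigma)&=0,
  && p\le P_2^*,\ q\le Q_2^*,\tag{M4}\label{M4}\\
\partial_1^p\partial_2^q\partial_3^\ell\Delta_3(\sigma,2\sigma,3\sigma)&=0,
  && p\le P,\ q\le Q,\ \ell\le L.\tag{M5}\label{M5}
\end{align}
\end{problem}

The conditions under study depend on orders $P_1,P_2,Q_1,Q_2,L$. They require,
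for every $\sigma=\sigma_i$,
\begin{equation}\label{spaces}
\begin{aligned}
\im(V)&\supseteq\operatorname{span}\bigl\{X_j(\sigma)B\ \ (j\le P_1),\quad
 \partial_1^p\partial_2^qg_2(\sigma,2\sigma)\ \ (p\le P_2,\ q\le Q_2)\bigr\},\\
\im(W)&\supseteq\operatorname{span}\bigl\{X_j(2\sigma)^TC^T\ \ (j\le Q_1),\quad
 X_j(3\sigma)^TC^T\ \ (j\le L)\bigr\}.
\end{aligned}
\end{equation}
Theorem~4.3 of \citet{AABFS19} asserts \eqref{M1}--\eqref{M5} for the
\emph{printed orders}
\begin{equation}\label{printed}
P_1=P_1^*,\qquad P_2=P_2^*,\qquad Q_1=Q,\qquad Q_2=Q_2^*,
\end{equation}
with $\im(V)$ and $\im(W)$ equal to the spans of the listed vectors over all
$i$. Inclusion is a weaker hypothesis than equality. It is also the one needed
in practice, since the two spans need not have the same dimension; their
Algorithm~2 projects onto the sum of its two spaces.

\begin{remark}
\citet{AABFS19} write the derivatives of $g_2$ in \eqref{spaces} explicitly.
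Inserting \eqref{neumann} into the definition of $g_2$ gives, with
$v_j=X_j(\sigma)B$,
\begin{align*}
\partial_1^p\partial_2^qg_2(\sigma,2\sigma)
={}&(-1)^{p+q}p!\,q!\Bigl[X_q(2\sigma)Nv_p\\
&+\sum_{j=0}^q\sum_{h=0}^p(-1)^h\binom{h+j}{h}
 X_{q-j}(2\sigma)H(v_{h+j}\otimes v_{p-h})\Bigr].
\end{align*}
This is the sum of the columns with index $(p,q)$ of their matrices $V_N$ and
$V_H$. The formula only identifies the two notations and is not used in the
proof.
\end{remark}

\section{Moment Matching for Truncated Taylor Series}\label{sec:trunc}

In this section, we fix one derivative
$\partial^\alpha=\partial_1^{\alpha_1}\cdots\partial_k^{\alpha_k}$ and one
point $(\mu,2\mu,\dots,k\mu)$ such that $K(j\mu)$ and $\hat K(j\mu)$ are
invertible for $j=1,\dots,k$. Put $s_j=j\mu+t_j$. Then $K(s_b-s_a)^{-1}$,
$x_{ab}$ and their reduced counterparts are power series in $t_1,\dots,t_k$.

Write $f\equiv g$ if $f$ and $g$ agree, entry by entry, modulo the ideal
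generated by
\[
t_1^{\alpha_1+1},\ \dots,\ t_k^{\alpha_k+1}.
\]
Congruences can be added and multiplied, and $f\equiv g$ implies
$\partial^\alpha f=\partial^\alpha g$ at $t=0$. We say that $V$
\emph{captures} a vector $x$ of power series if $x\equiv V\xi$ for some vector
$\xi$ of power series, and likewise for $W$.

\begin{lemma}\label{lem}
Suppose that $V$ captures every $x_{ab}$ with $b-a<k$. If, in addition, $V$
captures $x_{0k}$ or $W$ captures $X_0(s_k)^TC^T$, then $\Delta_k\equiv0$.
\end{lemma}

\begin{proof}
Let $d_{ab}=x_{ab}-V\hat x_{ab}$, so that $\Delta_k=Cd_{0k}$. Suppose that
these errors are congruent to zero for all pairs shorter than $(a,b)$. By
\eqref{rom}, $\hat f_{ab}$ is obtained from $W^Tf_{ab}$ by replacing each $x$
with $V\hat x$. Hence \eqref{rec} gives the Petrov-Galerkin condition
\begin{equation}\label{pg}
W^TK(s_b-s_a)\,d_{ab}=W^Tf_{ab}-\hat f_{ab}\equiv0.
\end{equation}
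If $V$ captures $x_{ab}$, then $d_{ab}\equiv V\xi$ for some $\xi$, and
\eqref{pg} reads $\hat K(s_b-s_a)\xi\equiv0$. Thus $\xi\equiv0$ and
$d_{ab}\equiv0$.

By induction on the length, \eqref{pg} holds for $(0,k)$, and $d_{0k}\equiv0$
if $V$ captures $x_{0k}$. If instead $X_0(s_k)^TC^T\equiv W\eta$, then
$Cd_{0k}\equiv\eta^TW^TK(s_k)d_{0k}\equiv0$.
\end{proof}

\section{Moment Matching for Three Regular Subsystems}\label{sec:three}

It remains to see which vectors the spaces \eqref{spaces} capture. This gives
the main result.

\begin{theorem}\label{thm}
Let $V$ and $W$ be admissible and satisfy \eqref{spaces} with arbitrary orders
$P_1,P_2,Q_1,Q_2,L$. Then, for every $\sigma=\sigma_i$,
\begin{enumerate}
\item[\rm(a)] $\partial_1^p\Delta_1(\sigma)=0$ if $p\le P_1$;
\item[\rm(b)] $\partial_1^q\Delta_1(2\sigma)=0$ if $q\le Q_1$;
\item[\rm(c)] $\partial_1^\ell\Delta_1(3\sigma)=0$ if $\ell\le L$;
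\item[\rm(d)] $\partial_1^p\partial_2^q\Delta_2(\sigma,2\sigma)=0$ if
 $p\le P_2$, $q\le Q_2$ and $p+q\le P_1$;
\item[\rm(e)]
 $\partial_1^p\partial_2^q\partial_3^\ell\Delta_3(\sigma,2\sigma,3\sigma)=0$ if
 \[
 p+q\le P_1,\quad q+\ell\le P_1,\quad p+q\le P_2,\quad
 q\le Q_2,\quad p+\ell\le Q_2,\quad \ell\le L.
 \]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau,\tau'$ be linear forms in the $t_j$. By \eqref{neumann}, the vectors
in \eqref{spaces} are, up to nonzero factors, the first Taylor coefficients of
$g_1$, $g_2$ and $X_0^TC^T$. Each of these series is captured as soon as its
remaining terms are congruent to zero. That is,
\begin{itemize}
\item $V$ captures $g_1(\sigma+\tau)$ if $\tau^{P_1+1}\equiv0$;
\item $V$ captures $g_2(\sigma+\tau,2\sigma+\tau')$ if
 $\tau^{P_2+1}\equiv(\tau')^{Q_2+1}\equiv0$;
\item $W$ captures $X_0(2\sigma+\tau)^TC^T$ if $\tau^{Q_1+1}\equiv0$, and
 $X_0(3\sigma+\tau)^TC^T$ if $\tau^{L+1}\equiv0$.
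\end{itemize}
Lemma~\ref{lem} with $k=1$ and $\mu=\sigma,2\sigma,3\sigma$ now gives
(a), (b) and (c).

For (d) and (e), take $\mu=\sigma$ and $\alpha=(p,q)$ or $\alpha=(p,q,\ell)$.
The binomial theorem gives $(t_b-t_a)^{\alpha_a+\alpha_b+1}\equiv0$. Therefore:
\begin{center}
\begin{tabular}{|l|l|}
\hline
vector & captured by $V$ if\\ \hline
$x_{01}=g_1(\sigma+t_1)$ & $p\le P_1$\\
$x_{12}=g_1(\sigma+t_2-t_1)$ & $p+q\le P_1$\\
$x_{02}=g_2(\sigma+t_1,\,2\sigma+t_2)$ & $p\le P_2$ and $q\le Q_2$\\ \hline
$x_{23}=g_1(\sigma+t_3-t_2)$ & $q+\ell\le P_1$\\
$x_{13}=g_2(\sigma+t_2-t_1,\,2\sigma+t_3-t_1)$
 & $p+q\le P_2$ and $p+\ell\le Q_2$\\ \hline
\end{tabular}
\end{center}
The first three rows and Lemma~\ref{lem} with $k=2$ give (d). All five rows and
Lemma~\ref{lem} with $k=3$ give (e), because $W$ captures
$X_0(3\sigma+t_3)^TC^T$ when $\ell\le L$.
\end{proof}

Substituting particular orders answers Problem~\ref{prob}.

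\begin{corollary}\label{cor}
Let $P,Q,L$ be given, and let $V$ and $W$ be admissible and satisfy
\eqref{spaces}.
\begin{enumerate}
\item[\rm(i)] All of \eqref{M1}--\eqref{M5} hold if
 $P_1=P_2^*+Q_2^*$, $P_2=Q_2=P+\max(Q,L)$ and $Q_1=P+Q$.
\item[\rm(ii)] For \eqref{M5} alone, it suffices that
 $P_1=Q+\max(P,L)$, $P_2=P+Q$ and $Q_2=\max(Q,P+L)$.
\item[\rm(iii)] With the printed orders \eqref{printed}, conditions \eqref{M1}
 and \eqref{M3} hold in full. Within their ranges, \eqref{M2} holds for
 $q\le Q$, \eqref{M4} holds for $p+q\le P_1^*$, and \eqref{M5} holds for
 \[
 q+\ell\le P_1^*,\qquad p+q\le P_2^*,\qquad p+\ell\le Q_2^*.
 \]
 In particular, \eqref{M5} holds in full if $Q=L\le P$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case the inequalities of Theorem~\ref{thm} are satisfied. For (i), note
that $P+\max(Q,L)=\max(P_2^*,Q_2^*)$ and $Q+L\le P_2^*+Q_2^*$. For (iii), the
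inequalities $p+q\le P_1^*$, $q\le Q_2^*$ and $\ell\le L$ hold throughout the
range of \eqref{M5}.
\end{proof}

For the third subsystem the repair is thus small. The orders in (ii) arise from
the printed ones by exchanging $P$ with $Q$ in $P_1^*$, and $P_2^*$ with
$Q_2^*$.

\begin{remark}
Using the alternative with $W$ in Lemma~\ref{lem} for $k=2$, the first two rows
of the table give $\partial_1^p\partial_2^q\Delta_2(\sigma,2\sigma)=0$ for
$p+q\le P_1$ and $q\le Q_1$, without any condition involving $g_2$. This is the
assertion on the second subsystem in \citet[Theorem~3.2]{AABFS19}. Also, the
proof of Lemma~\ref{lem} does not use $k\le3$. It applies to every $k$ when
$H_k=Cx_{0k}$ is defined by \eqref{rec}.
\end{remark}

\section{Examples}\label{sec:ex}

We give two sets of exact examples. The first contradicts the printed theorem
in its literal form, with equality in \eqref{spaces}. The second shows that
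nothing which follows from the inclusions \eqref{spaces} was lost in
Corollary~\ref{cor}(iii). In both, $m=1$, $\sigma=1$ and $t_j=s_j-j$.

\subsection{A System with Three States}

Take $P=0$ and $Q=L=1$, so that all printed orders equal $1$. Let $J$ be the
$3\times3$ shift matrix with $Je_1=e_2$, $Je_2=e_3$ and $Je_3=0$. With
$v=(4,-4,1)^T$, set
\[
E=I-J,\quad A=-J,\quad B=e_1,\quad C=e_2^T,\quad
N=ve_1^T,\quad H=v(e_3\otimes e_1)^T.
\]
Then $K(s)=sI-(s-1)J$. Writing $\phi(s)=(s-1)^2/s^3$ and $\psi(s)=(s-2)^2/s^3$,
we find
\[
X_0(s)B=\begin{pmatrix}1/s\\ (s-1)/s^2\\ \phi(s)\end{pmatrix},\quad
X_0(s)v=\begin{pmatrix}4/s\\ -4/s^2\\ \psi(s)\end{pmatrix},\quad
X_0(s)^TC^T=\begin{pmatrix}(s-1)/s^2\\ 1/s\\ 0\end{pmatrix}.
\]
The vector $g_2(s_1,s_2)$ is a scalar multiple of $X_0(s_2)v$. Since $\phi$ and
$\psi$ have double zeros at $1$ and $2$, respectively, every vector listed in
\eqref{spaces} has third entry zero. The vectors $X_0(1)B$ and $X_1(1)B$ are
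independent, and so are $X_0(2)^TC^T$ and $X_0(3)^TC^T$. Hence both spans equal
$\operatorname{span}\{e_1,e_2\}$, and we take $V=W=[e_1,e_2]$.

The matrix $\hat K(s)$ is the leading $2\times2$ block of the lower triangular
matrix $K(s)$, so \eqref{inv} holds. Moreover $\hat H=0$, and the definitions
give
\begin{align*}
\hat H_2&=-\frac{4}{s_1s_2^2},&
H_2&=-\frac{4\bigl(1+\phi(s_2-s_1)\bigr)}{s_1s_2^2},\\
\hat H_3&=-\frac{16}{s_1s_2s_3^2},&
H_3&=-\frac{4\bigl(1+\phi(s_3-s_2)\bigr)}{s_1s_3^2}
\left(\frac{4\bigl(1+\phi(s_2-s_1)\bigr)}{s_2}
 +\frac{\psi(s_3-s_1)}{s_2-s_1}\right).
\end{align*}
Up to terms of degree at least three in the $t_j$,
\[
\Delta_2=-(t_2-t_1)^2,\qquad
\Delta_3=-\tfrac89(t_2-t_1)^2-\tfrac89(t_3-t_2)^2-\tfrac1{18}(t_3-t_1)^2.
\]
Thus $\partial_1\partial_2\Delta_2(1,2)=2$ and
$\partial_2\partial_3\Delta_3(1,2,3)=16/9$, contrary to \eqref{M4} and
\eqref{M5}.

\subsection{Triangular Descriptor Systems}

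Every restriction in Corollary~\ref{cor}(iii) is one of the inequalities
covered by the next result.

\begin{proposition}\label{sharp}
Fix any orders $P_1,P_2,Q_1,Q_2,L$. Consider a derivative as in
Theorem~\ref{thm} that violates $q\le Q_1$ in {\rm(b)}, or $p+q\le P_1$ in
{\rm(d)}, or one of the six inequalities in {\rm(e)}. Then there are a system
\eqref{fom}, with singular $E$, and admissible $V=W$ satisfying the inclusions
\eqref{spaces}, for which this derivative of the error is nonzero.
\end{proposition}

\begin{proof}
We build the system one scalar state at a time, starting with $z=u$. Each
further state is defined from earlier states $w,w'$ either as
$D_\nu w=\dot w-\nu w$, or as a product $w\cdot w'$, encoded by the row
$(e_w\otimes e_{w'})^T$ of $H$. The output $y$ is the last state. This gives a
system \eqref{fom} with $N=0$ and with $K(s)$ unit lower triangular for all
$s$.

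The degree of a state $w$ is the number of factors $z$ in its expression. By
\eqref{rec}, the $w$-entry of $g_k$ vanishes unless $k$ is this degree. For
that $k$, denote the entry by $[w]$. Then $[z]=1$,
$[D_\nu w]=(s_k-\nu)[w]$ and
\[
[w\cdot w']=[w](s_{c+1}-s_c,\dots,s_k-s_c)\;[w'](s_1,\dots,s_c),
\]
where $c$ and $k$ are the degrees of $w'$ and of the product. In particular,
the states $z_i=D_1^iz$ and $z_{i,j}=D_2^j(z\cdot z_i)$ have $[z_i]=t_1^i$ and
$[z_{i,j}]=t_1^it_2^j$. Choose an intermediate state $\zeta$ and the output $y$
according to the violated inequality:
\begin{center}\small
\begin{tabular}{|c|l|l|l|l|}
\hline
part & violation & $\zeta$ & $y$ & $H_k=[y]$\\ \hline
(b) & $q>Q_1$ & $z_{P_1+1}$ & $D_2^qD_3^{L+1}\zeta$
 & $(s_1-1)^{P_1+1}(s_1-2)^q(s_1-3)^{L+1}$\\ \hline
(d) & $p+q>P_1$ & $z_{p+q}$ & $\zeta\cdot z$ & $(t_2-t_1)^{p+q}$\\ \hline
(e) & $p+q>P_1$ & $z_{p+q}$ & $z_\ell\cdot(\zeta\cdot z)$
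 & $(t_3-t_2)^\ell(t_2-t_1)^{p+q}$\\
 & $q+\ell>P_1$ & $z_{q+\ell}$ & $\zeta\cdot z_{p,0}$
 & $(t_3-t_2)^{q+\ell}\,t_1^p$\\
 & $p+q>P_2$ & $z_{p+q,\ell}$ & $\zeta\cdot z$
 & $(t_2-t_1)^{p+q}(t_3-t_1)^\ell$\\
 & $q>Q_2$ & $z_{p,q}$ & $z_\ell\cdot\zeta$
 & $(t_3-t_2)^\ell\,t_1^pt_2^q$\\
 & $p+\ell>Q_2$ & $z_{q,p+\ell}$ & $\zeta\cdot z$
 & $(t_2-t_1)^q(t_3-t_1)^{p+\ell}$\\
 & $\ell>L$ & $z\cdot z_{p,q}$ & $D_2^{Q_1+1}D_3^\ell\zeta$
 & $(1+t_3)^{Q_1+1}\,t_1^pt_2^qt_3^\ell$\\ \hline
\end{tabular}
\end{center}
Let $V=W$ be the identity matrix without the column of $\zeta$. Then
$\hat K(s)$ is also unit lower triangular, so \eqref{inv} holds.

The inclusions \eqref{spaces} say that the $\zeta$-entries of the listed
vectors vanish. In every row of the table, the $\zeta$-entry of $g_1$ is zero
or $t_1^i$ with $i>P_1$. That of $g_2$ is zero or $t_1^it_2^j$ with $i>P_2$ or
$j>Q_2$. That of $X_0(s)^TC^T$ is zero when $y$ is a product, and otherwise is
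$(s-2)^i(s-3)^j$ with $i>Q_1$ and $j>L$. Thus \eqref{spaces} holds.

The projection deletes the equation for $\zeta$ and sets $\zeta=0$ in the
others. Hence $\hat H_k=0$ and $\Delta_k=[y]$. In the first row, $[y]$ has a
zero of exact order $q$ at $s_1=2$. In the second row, the coefficient of
$t_1^pt_2^q$ is nonzero, and in the remaining rows so is the coefficient of
$t_1^pt_2^qt_3^\ell$.
\end{proof}

Consequently, with the printed orders, Corollary~\ref{cor}(iii) lists exactly
those equations of Problem~\ref{prob} that follow from \eqref{inv} and the
inclusions \eqref{spaces}. In the same sense, none of the three orders in
Corollary~\ref{cor}(ii) can be lowered.

\section{Conclusion}

For admissible projections, higher-order moment matching of the regular
transfer functions follows from the Petrov-Galerkin condition, read modulo
powers of the frequency increments. The only computation is the identity
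$(t_b-t_a)^{\alpha_a+\alpha_b+1}\equiv0$, which determines how many vectors the
spaces must contain. The theorem of \citet{AABFS19} fails with its printed
orders, and all its conclusions hold with the orders of
Corollary~\ref{cor}(i).

\begin{thebibliography}{99}

\bibitem[Ahmad et~al.(2016)]{ABJ16}
Ahmad, M.I., Benner, P., Jaimoukha, I., 2016.
Krylov subspace methods for model reduction of quadratic-bilinear systems.
IET Control Theory Appl. 10.

\bibitem[Asif et~al.(2019)]{AABFS19}
Asif, M.M.A., Ahmad, M.I., Benner, P., Feng, L., Stykel, T., 2019.
Implicit higher-order moment matching technique for model reduction of
quadratic-bilinear systems. arXiv:1911.05400.

\bibitem[Beattie and Gugercin(2009)]{BG09}
Beattie, C., Gugercin, S., 2009.
Interpolatory projection methods for structure-preserving model reduction.
Systems Control Lett. 58, 225--232.

\bibitem[Benner and Breiten(2015)]{BB15}
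Benner, P., Breiten, T., 2015.
Two-sided projection methods for nonlinear model order reduction.
SIAM J. Sci. Comput. 37, B239--B260.

\bibitem[Benner et~al.(2020)]{BGW21}
Benner, P., Gugercin, S., Werner, S.W.R., 2020.
Structure-preserving interpolation of bilinear control systems.
arXiv:2005.00795.

\bibitem[Benner et~al.(2023)]{BGW24}
Benner, P., Gugercin, S., Werner, S.W.R., 2023.
Structured interpolation for multivariate transfer functions of
quadratic-bilinear systems. arXiv:2304.14292.

\bibitem[Gao et~al.(2026)]{GLZ26}
Gao, Z., Lee, C.W., Zikanov, O., 2026.
Matrix-free moment-matching method for reduced-order modeling of
quadratic-bilinear descriptor systems with multiple inputs. arXiv:2610.00830.

\bibitem[Griewank and Walther(2008)]{GW08}
Griewank, A., Walther, A., 2008.
Evaluating Derivatives: Principles and Techniques of Algorithmic
Differentiation, 2nd ed. SIAM, Philadelphia.

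\bibitem[Grimme(1997)]{Gri97}
Grimme, E.J., 1997.
Krylov Projection Methods for Model Reduction.
Ph.D. thesis, University of Illinois at Urbana-Champaign.

\bibitem[Gu(2011)]{Gu11}
Gu, C., 2011.
QLMOR: a projection-based nonlinear model order reduction approach using
quadratic-linear representation of nonlinear systems.
IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst. 30, 1307--1320.

\bibitem[Werner(2021)]{Wer21}
Werner, S.W.R., 2021.
Structure-Preserving Model Reduction for Mechanical Systems.
Dissertation, Otto-von-Guericke-Universit\"at Magdeburg.

\bibitem[Yang and Jiang(2018)]{YJ18}
Yang, J.M., Jiang, Y.L., 2018.
Krylov subspace approximation for quadratic-bilinear differential system.
Internat. J. Systems Sci. 49.

\end{thebibliography}

\end{document}
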